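# The cost of importance sampling for the lower tail of the ratio of the largest eigenvalue to the trace of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_{n,p}$ be the largest eigenvalue of a real or complex white Wishart matrix divided by the average eigenvalue, and let $p/n\to\gamma\in(0,1)$. He and Xu gave an asymptotically efficient importance sampler for thresholds above $(1+\sqrt\gamma)^2$. We treat fixed thresholds $1<x<(1+\sqrt\gamma)^2$, where the rare event is $\{U_{n,p}\le x\}$. Consider all samplers that draw the entries of the bidiagonal model in order, each from an arbitrary density depending on the preceding $k$ entries, and that weight by the likelihood ratio of the entries. For $k$ fixed or growing as a small power of $n$, we prove that the best of them needs $\exp\{(1+o(1))nJ_k(x)\}$ replicates, with an explicit $J_k(x)>0$. For independent entries and $x=1+\gamma$, this number is $2^{p+o(p)}$. We also construct an unbiased estimator outside this class whose relative variance is bounded. After a set-up of $O(n^3\ln n)$ operations, each replicate takes $O(p)$ operations and a scalar Newton iteration with $O(p)$ operations per step.

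## 1. Introduction

Let $\mathbf X$ be an $n\times p$ matrix, $p<n$, with iid centered Gaussian entries, either real ($\beta=1$) or circularly symmetric complex ($\beta=2$). Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\mathbf X^H\mathbf X$, and put
$$U_{n,p}=\frac{p\lambda_1}{\lambda_1+\dots+\lambda_p},\qquad \alpha=\Pr(U_{n,p}\le x).$$
We study the cost of estimating $\alpha$ with small relative error when $p/n\to\gamma\in(0,1)$ and $1<x<x_+=(1+\sqrt\gamma)^2$.

Large values of $U_{n,p}$ are evidence against sphericity, and small values indicate an unusually flat spectrum. The quantity $p/U_{n,p}$ is the stable rank of $\mathbf X$. Its logarithm is the min-entropy of entanglement of a random bipartite pure state [16].

For the upper tail, He and Xu [9] constructed an asymptotically efficient estimator for every $x>x_+$, building on Jiang et al. [11]; see [15] for Jacobi ensembles. They generate $p-1$ eigenvalues from a bidiagonal matrix with independent entries and then add an outlier. Their theory does not cover $x\le x_+$ [9, Remark 1].

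Below $x_+$ the whole spectrum must move, and $\ln\alpha$ is of order $-n^2$ [10]. Rate functions for such events are studied in [16, 21, 23], and exact formulas in [6, 8, 20]. Related probabilities have been simulated by Markov chain methods without proved error bounds [3, 18]. General algorithms for log-concave integrals [14] also apply and run in polynomial time, though of high degree.

This paper determines how much can be gained by changing the law of the bidiagonal entries. We allow any change of measure in which each entry depends on the previous $k$ entries. Theorem 1 finds the exact exponential number of replicates that the best such sampler needs. The reason for this cost is that, given the rare event, the fluctuations of a positive fraction of the entries behave like the increments of a stationary sequence. The level of that sequence is a Cholesky pivot, which $k$ increments do not determine. Theorem 2 shows that sampling the pivots themselves leads to bounded relative variance.

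The closest lower bounds known to us concern state-independent samplers for heavy-tailed sums [1], and the general relation between sample size and relative entropy due to Chatterjee and Diaconis [4], whose truncation argument we use. The pivots are the parameters of a chain sequence [22], and they underlie the Jacobi matrix model of Killip and Nenciu [12]. The idea of expanding a tridiagonal Markov field around a slowly varying local minimizer comes from Krishnapur et al. [13].

Section 2 gives the algorithm and the two theorems. Section 3 evaluates the exponent, and Section 4 discusses extensions. The proofs are in Sections 5 and 6.

## 2. Importance sampling estimation

Put $b=\beta/2$, $m=2p-1$, $N=bnp$, $\tau=p/x$, and
$$a_{2i-1}=b(n-p+i)\quad(1\le i\le p),\qquad a_{2i}=bi\quad(1\le i<p),\qquad a_{m+1}=0 .$$
Then $\sum a_j=N$. For $y\in(0,\infty)^m$, let $\mathbf B$ be the bidiagonal matrix with diagonal $\sqrt{y_1},\sqrt{y_3},\dots$ and subdiagonal $\sqrt{y_2},\sqrt{y_4},\dots$. The trace of $\mathbf B\mathbf B^\top$ is $T=\sum y_j$.

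Under $P$, let the $y_j$ be independent $\mathrm{Gamma}(a_j)$ variables. By [7], the eigenvalues of $\mathbf B\mathbf B^\top$ then have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{a_1-1}e^{-\lambda_i}.\tag{1}$$
Up to scale this is the Wishart law, so we regard $U_{n,p}$ as a function of $y$.

A *sampler with memory $k$* is a law $Q$ on $\mathbb R^m$ with density
$$q(y)=\prod_{j=1}^m q_j(y_j\mid y_{j-k},\dots,y_{j-1}),$$
where indices below 1 are omitted. The conditional densities $q_j$ are arbitrary and may depend on $n,p,x$. The case $k=0$ means independent entries. The associated estimator is $L=\mathbf 1(U_{n,p}\le x)\,dP/dQ$, with $L=0$ outside $(0,\infty)^m$. We write $\bar L$ for the average of $M$ independent replicates.

To define the exponent, put $d=1-\gamma$. Let $w_x$ be the solution in $\big((1-\sqrt\gamma)/(1+\sqrt\gamma),\,1\big)$ of
$$\frac{\gamma(1+w)^3-(1-w)^3}{8w}=\frac{\gamma}{x}.\tag{2}$$
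The left side has derivative $\{d(1-w)^2(1+2w)+4\gamma w^3\}/(8w^2)>0$ and runs from $\gamma/x_+$ to $\gamma$. So $w_x$ exists and is unique. Set
$$\zeta=\frac{2(d/w_x-1-\gamma)}{1-w_x^2},\tag{3}$$
$$w_*=\frac{d}{\max(d,\zeta)},\qquad u(w)=\frac{d(1-w)}{2w}-\frac{\zeta(1-w^2)}4,\qquad r(w)=\Big(\frac{d-\zeta w}{d-\zeta w^3}\Big)^{1/2}.\tag{4}$$
We have $w_x<w_*$, because $d-\zeta w_x=\{\gamma(1+w_x)^2-(1-w_x)^2\}/(1-w_x^2)>0$. Since $u'(w)=-(d-\zeta w^3)/(2w^2)$, the function $u$ decreases on $(0,w_*]$. It satisfies $u(w_x)=\gamma$. Its value $u_*=u(w_*)$ is $(\zeta-d)^2/(4\zeta)$ if $\zeta>d$, and 0 otherwise. Define
$$J_k(x)=\int_{w_x}^{w_*}\ln\Big\{1+\frac{r(w)}{1+k\,r(w)}\Big\}\,|u'(w)|\,dw .$$
For fixed $x$ and $\gamma$, the product $(k+1)J_k(x)$ lies between two positive constants.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $p/n\to\gamma\in(0,1)$ and $0\le k=k_n\le n^{c_0}$. Fix $x\in(1,x_+)$ and $\varepsilon\in(0,1)$.*

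*(a) For every sequence of samplers with memory $k$, if $M\le e^{(1-\varepsilon)nJ_k(x)}$, then $\bar L/\alpha\to0$ in probability. If $L$ is unbiased, then $\mathrm E_Q(L^2)\ge\alpha^2e^{(1-\varepsilon)nJ_k(x)}$ for large $n$.*

*(b) There is a sequence of samplers with memory $k$ for which $L$ is unbiased and $\bar L/\alpha\to1$ in probability whenever $M\ge e^{(1+\varepsilon)nJ_k(x)}$.*

We next construct an estimator that avoids this cost. Define
$$g_0=0,\qquad g_j=y_j/(1-g_{j-1}).$$
Let $\mathbf J$ be the $2p\times2p$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{y_j}$. Its eigenvalues are $\pm\sqrt{\lambda_i}$, and the numbers $1-g_j$ are the pivots of $I-\mathbf J$. Hence $\lambda_1<1$ if and only if $g\in(0,1)^m$.

For $z\in\mathbb R$, let $P_z$ have density
$$Z(z)^{-1}\,\mathbf 1(\lambda_1<1)\,e^{-zT}\prod_j y_j^{a_j-1}/\Gamma(a_j).$$
The Jacobian of $g\mapsto y$ is $\prod(1-g_{j-1})$. So under $P_z$ the vector $g$ is a Markov chain, with density
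$$\pi_z(g)\propto\prod_j g_j^{a_j-1}(1-g_j)^{a_{j+1}}e^{-z(1-g_{j-1})g_j}.\tag{5}$$
Under $P$, the trace is $\mathrm{Gamma}(N)$ and independent of $y/T$. Its density under $P_z$ is therefore
$$f_z(t)=\frac{t^{N-1}e^{-zt}}{\Gamma(N)Z(z)}\Pr(U_{n,p}\le p/t),\qquad 0<t<p.\tag{6}$$
This relation is essentially due to Davis [6] and Vivo [20]. It reduces the problem to estimating $f_z(\tau)$.

To sample from (5), put $(A_j,B_j)=(a_j,a_{j+1}+1)$ and $g_j'=g_j$. If $z>0$, modify this at odd $j$ by exchanging $A_j$ with $B_j$ and setting $g_j'=1-g_j$. Let $y_j'=(1-g'_{j-1})g'_j$. Then $\sum y_j'$ equals $T$ if $z\le0$ and $p-T$ if $z>0$. In both cases $g'$ has density proportional to
$$\prod_j (g_j')^{A_j-1}(1-g_j')^{B_j-1}e^{|z|y_j'}.$$
We replace each exponential by its Taylor polynomial $e_K$ of degree $K=\lceil2|z|+2n\rceil$, which gives a mixture of products of beta densities. With $\mathrm B$ the beta function and $0\le\kappa\le K$, compute
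$$H_{m+1}(\kappa)=\mathbf 1(\kappa=0),\qquad H_j(\kappa)=\frac{|z|^\kappa}{\kappa!}\sum_{\kappa'=0}^K\mathrm B(A_j+\kappa,B_j+\kappa')H_{j+1}(\kappa'),$$
$$\hat Z(z)=e^{-p\max(z,0)}\sum_\kappa H_1(\kappa)\Big/\prod_j\Gamma(a_j).$$

**Algorithm 1.** As a set-up, find $z\in[-N/(p-\tau),N/\tau]$ at which $\hat Z(z)e^{z\tau}$ is at most twice its infimum over that interval. Each replicate is then produced as follows.

*Step 1.* Draw $\kappa_1$ with weights $H_1(\cdot)$. For $j=1,\dots,m$, draw $\kappa_{j+1}$ with weights $\mathrm B(A_j+\kappa_j,B_j+\cdot)H_{j+1}(\cdot)$, and then draw $g_j'\sim\mathrm{Beta}(A_j+\kappa_j,B_j+\kappa_{j+1})$. Recover $y$, and put $R=\prod_je^{|z|y_j'}/e_K(|z|y_j')$.

*Step 2.* Let $D(s)=\ln\det\{I+(e^s-1)\mathbf B\mathbf B^\top\}$. Solve $D'(s)=\tau$ on $[-1/n,1/n]$. If there is no solution, return $\tilde L=0$.

*Step 3.* With $N'=b(n+p-1)+1$, return
$$\tilde L=\frac n2\,\Gamma(N)\,\tau^{1-N}\hat Z(z)\,R\;\frac{\exp\{Ns-N'D(s)+zT\}}{D''(s)}.$$

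Costs are counted in exact arithmetic, with unit cost for elementary functions, the gamma function, and uniform and beta variates.

**Theorem 2.** *For each $\eta\in(0,1/2)$ there are $C$ and $n_0$ such that, if $n\ge n_0$, $\eta\le p/n\le1-\eta$ and $1+\eta\le x\le1/\eta$, then*
$$\mathrm E(\tilde L)=\alpha,\qquad \mathrm E(\tilde L^2)\le C\alpha^2.$$
*The set-up costs $O(n^3\ln n)$ operations. Steps 1 and 3 cost $O(p)$. In Step 2, Newton's method costs $O(p)$ per iteration and has error at most $n^{-2^i}$ after $i$ iterations.*

**Remark 1.** The first step of the He–Xu algorithm cannot be kept for the lower tail. The event $U_{n,p}\le x$ forces $\lambda_2\le x(\lambda_2+\dots+\lambda_p)/(p-x)$. For the $p-1$ eigenvalues drawn in that step, this is again a lower-tail event, of probability at most $e^{-cn^2}$.

**Remark 2.** The sample sizes in Theorem 1 are $\alpha^{-o(1)}$. A criterion on the scale of $\ln\alpha$, such as the asymptotic efficiency used in [9], therefore cannot separate them from bounded sample sizes.

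**Remark 3.** The exponential saving comes from the pivots. Suppose that one omits Step 2, draws $y$ from $P_{z_n}$ with $z_n$ as in Section 5, multiplies it by an independent $\mathrm{Gamma}(N)/\tau$ variable, and uses the ordinary likelihood ratio. Then $M/n\to\infty$ already suffices, by (9) and the truncation argument at the end of Section 5.

**Remark 4.** Both theorems extend to $p>n$ by transposing $\mathbf X$, with $\min(n,p)$ in the numerator of $U_{n,p}$.

## 3. Numerical values of the exponent

The values below follow from the formula for $J_k$; no simulations are reported.

At $x=1+\gamma$ we have $w_x=d/(1+\gamma)$, $\zeta=0$ and $r\equiv1$. Hence
$$J_k(1+\gamma)=\gamma\ln\frac{k+2}{k+1}.$$
For $1<x<1+\gamma$ we have $\zeta<0$ and $r\ge1$, so $J_k(x)$ is at least this large.

As an illustration, take $x=1.05$ and the size $(n,p)=(1000,50)$ used in [9]. The leading factor in the sample size is $2^{50}\approx1.1\times10^{15}$ for $k=0$ and $1.5^{50}\approx6.4\times10^8$ for $k=1$. These figures ignore factors $e^{o(n)}$.

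As $k\to\infty$, $kJ_k(x)\to\gamma-u_*$. For fixed $k$ and $x\uparrow x_+$, the length $w_*-w_x$ is of order $x_+-x$, and $r(w)$ is of order $(w_*-w)^{1/2}$. Thus $J_k(x)$ is of order $(x_+-x)^{3/2}$.

## 4. Conclusions and extensions

Below the spectral edge, every sampler of the bidiagonal entries with fixed memory has exponential cost, and Theorem 1 gives the optimal exponent. Sampling the pivots removes this cost.

Several questions remain open. We do not treat $\gamma=1$, or memory between $n^{c_0}$ and $n$. Theorem 1 concerns likelihood ratios of the entries, so it does not cover estimators that integrate out the eigenvectors under a general proposal. It would also be useful to reduce the set-up cost of Algorithm 1.

## 5. Proof of Theorem 1

The proof has five steps.

1. We compare the conditional law with $P_z$.
2. We locate the typical pivots under $P_z$.
3. We sharpen this to nearly the scale $n^{-1/2}$ at most sites.
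4. We dominate the conditional law by laws with independent Gaussian blocks.
5. We compare these laws with samplers of memory $k$.

The constants $c,C>0$ may depend on $\gamma,x,\varepsilon$, and $n$ is large. Rescaling preserves memory, so we multiply all entries by $\tau/N$. Let $P^*$ be the law of the rescaled vector under $P(\cdot\mid U_{n,p}\le x)$. Then $L/\alpha=dP^*/dQ$.

We use the following elementary fact. If $f$ is a density with mode $t_0$ and $\ln f(t)+\kappa t^2/2$ is concave, then
$$f(t_0)\ge\sqrt{\kappa/(2\pi)},\qquad \int_{|t-t_0|>s}f\le e^{-\kappa s^2/2}.\tag{7}$$
Both bounds follow from $f(t_0\pm(t+s))\le f(t_0\pm t)e^{-\kappa s^2/2}$ for $s,t\ge0$.

**Step 1.** By (1), the ordered eigenvalues under $P_z$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod\lambda_i^{a_1-1}e^{-z\lambda_i}$ on the convex set $1>\lambda_1>\dots>\lambda_p>0$. The Hessian of its negative logarithm is at least $(a_1-1)I$. Marginals of log-concave functions are log-concave [17], so $\ln f_z(t)+(a_1-1)t^2/(2p)$ is concave.

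Let $z_n$ be the right derivative of $\ln f_0$ at $\tau$. Then $\tau$ is the mode of $f_{z_n}$, and
$$f_{z_n}(\tau)\ge c,\qquad -N/(p-\tau)\le z_n\le N/\tau.\tag{8}$$
The first bound follows from (7). The upper bound on $z_n$ holds because $f_0(t)/t^{N-1}$ is nonincreasing, by (6). For the lower bound, substitute $\lambda_i=1-(p-t)l_i$ with $\sum l_i=1$. This shows that $f_0(t)/(p-t)^{N_0-1}$ is nondecreasing, where $N_0=bp(p-1)+p\le N$.

Let $\mathcal A=\{U_{n,p}\le x,\ \tau e^{-1/N}\le T\le\tau\}$. On $\mathcal A$ the constraint $\lambda_1\le1$ holds automatically. Hence
$$P_{z_n}(\mathcal A)=f_{z_n}(\tau)\int_{\tau e^{-1/N}}^\tau(t/\tau)^{N-1}e^{-z_n(t-\tau)}dt\ge c/n.$$
Given $\mathcal A$, the vector $y/T$ is independent of $T$ and has the same law as under $P^*$.

Let $S\sim\mathrm{Gamma}(N)$ be independent of $y$. Given $\mathcal A$, the density of $ST/\tau$ on $(0,2N)$ is at least $e^{-4}$ times that of $S$. So, uniformly in the set $E$,
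$$P^*(E)\le o(1)+e^4P_{z_n}(Sy/N\in E\mid\mathcal A)\le o(1)+Cn\,P_{z_n}(Sy/N\in E).\tag{9}$$
Discarding atypical values of $S$ in the middle term also gives
$$P^*(E)\le o(1)+Cn\sup_{|s-1|\le(\ln n)/n}P_{z_n}(sy\in E).\tag{10}$$

**Step 2.** From now on $d=1-p/n$ and $\zeta=z/(bn)$, and the quantities in (4) are formed with these values. In this step, $z$ is any sequence for which $\zeta$ converges to a limit below $x_+$. Then $u_*$ converges to a limit below $\gamma$.

Put $t_j=j/(2n)$. Call the site $j$ *free* if $t_j<u_*$ and *pushed* otherwise. Let $w_j\le w_*$ solve $u(w_j)=\max(t_j,u_*)$, and define
$$\mu_j=\frac d{w_j}-\zeta\ge0,\qquad \bar g_j=\frac{1-(-1)^jw_j}2-\sqrt{\frac{(u_*-t_j)_+}{\zeta}},\qquad \xi_j=g_j-\bar g_j.$$
The square root is zero at pushed sites, and $\bar g_0=0$.

Let $(v_j,v_j')$ be $(t_j+d,t_j)$ for odd $j$ and $(t_j,t_j+d)$ for even $j$. Then $a_j=bnv_j+O(1)$, and $a_{j+1}=bnv_j'+O(1)$ for $j<m$. At pushed sites, substitution in (4) gives
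$$v_j=\bar g_j(\zeta\bar g_j+\mu_j),\qquad v_j'=(1-\bar g_j)\{\zeta(1-\bar g_j)+\mu_j\}.\tag{11}$$
We have $\zeta\le d/w_*$, and the $w_j$ are bounded away from zero. Therefore, for $w\le w_*$,
$$\min(d-\zeta w,\ d-\zeta w^3)\ge d(w_*-w),\qquad w_*-w_j\ge c(t_j-u_*).\tag{12}$$
In particular, $|w_{j+1}-w_j|\le Cn^{-1/2}$.

Put $\bar y_j=\bar g_j^2$ at pushed sites. At free sites, where $\mu_j=0$, put $\bar y_j=v_j/\zeta$. At all sites,
$$v_j=\zeta\bar y_j+\mu_j\bar g_j,\quad (1-\bar g_{j-1})\bar g_j=\bar y_j+O(n^{-1/2}),\quad \mu_{j+1}\bar g_{j+1}=\mu_j(1-\bar g_j)+O(n^{-1/2}).\tag{13}$$

We claim that, with $P_z$-probability $1-O(n^{-4})$,
$$g\in\mathcal K=[n^{-12},1-n^{-12}]^m,\qquad \sum_j\mu_j\xi_j^2+\zeta_+\sum_j(y_j-\bar y_j)^2\le Cn^{2/3}.\tag{14}$$

*Proof of (14).* By (5), the conditional density of $g_j$ given the other coordinates is proportional to $g^{-1/2}\phi(g)$, where $\phi(g)=g^{a_j-1/2}(1-g)^{a_{j+1}}e^{tg}$ and $|t|\le|z|$. Moving $g$ by at most $1/n$ towards $1/2$ lowers $\ln\phi$ by at most $C$. So this density is at most $Cng^{-1/2}$. It follows that $P_z(\mathcal K^c)=O(n^{-4})$. By the chain rule it also follows that
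$$\text{on }\mathcal K,\text{ the marginal density of any }l\text{ coordinates of }g\text{ is at most }n^{8l}.\tag{15}$$

Next we write, on $\mathcal K$,
$$-\ln\pi_z(g)=\text{const}+bn\,\mathcal E(g)+O(n^{3/2}\ln n),\tag{16}$$
where $\mathcal E$ is a sum of nonnegative terms.

If $\zeta>0$, then by (13) we may take
$$\mathcal E=\zeta\sum_j\Big(y_j-\bar y_j-\bar y_j\ln\frac{y_j}{\bar y_j}\Big)+\sum_j\mu_j\Big\{\bar g_j\ln\frac{\bar g_j}{g_j}+(1-\bar g_j)\ln\frac{1-\bar g_j}{1-g_j}\Big\}.$$
The two brackets are at least $(y_j-\bar y_j)^2/2$ and $2\xi_j^2$, respectively.

If $\zeta\le0$, use the identity $2y_j=(1-g_{j-1})^2+g_j^2-(1-g_{j-1}-g_j)^2$. We may then take
$$\mathcal E=\frac{|\zeta|}2\sum_j(1-g_{j-1}-g_j)^2+\sum_j\{\Phi_j(g_j)-\Phi_j(\bar g_j)\},$$
$$\Phi_j(g)=-v_j\ln g-v_j'\ln(1-g)-\zeta g(1-g).$$
For odd $j$ and $g=(1+w)/2>1/2$, we have $\Phi_j'(g)=4w\{t_j-u(w)\}/(1-w^2)$. This has the sign of $w-w_j$, and its modulus is at least $2d|w-w_j|$. For $g<1/2$, we have $\Phi_j(g)-\Phi_j(1-g)=d\ln\{(1-g)/g\}$. Together these give $\Phi_j(g_j)-\Phi_j(\bar g_j)\ge c\xi_j^2$. Even $j$ is symmetric.

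In both cases, $C\mathcal E$ bounds the sum in (14). Consider the cube in which each $g_j$ is displaced from $\bar g_j$ towards $1/2$ by between $1/n$ and $2/n$. By (13), every term of $\mathcal E$ is $O(n^{-1/2}\ln n)$ there. Comparing with this cube in (16) gives
$$P_z(\mathcal K,\ \mathcal E>n^{2/3})\le n^m\exp\{-bn^{5/3}+O(n^{3/2}\ln n)\}.\qquad\square$$

By (12) and (14), $T/n$ converges in probability to
$$\int_0^{u_*}\frac{2t+d}{\zeta}\,dt+\int_{w}^{w_*}\frac{1+s^2}2\,|u'(s)|\,ds=\frac{1-w^2}{16}\Big\{\frac{4d}w-\zeta(3+w^2)\Big\}.$$
Here the parameters take their limiting values, $w$ solves $u(w)=\gamma$, and the first integral is absent if $u_*=0$. The identity is checked by differentiating in $w$ and evaluating at $w_*$. Eliminating $\zeta$ with $u(w)=\gamma$ turns the right side into the left side of (2). Since $w$ is strictly decreasing in $\zeta$, so is the limit of $T/n$.

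By (7), the mode of $f_z$, divided by $n$, has the same limit. This mode is nonincreasing in $z$ and equals $\tau$ at $z_n$. Comparing with fixed values of $\zeta$ on either side of (3), we conclude that $z_n/(bn)$ converges to the value (3). From now on $z=z_n$.

**Step 3.** Put
$$\delta=(k+1)^{-5}(\ln n)^{-2},\qquad \Delta=n\delta\ln n,\qquad \ell=\lfloor n^{1/12}\rfloor.$$
We write $\tilde O(a)$ for $O(\delta^{-A}a)$ with an absolute exponent $A$. Only finitely many such exponents occur. We choose $c_0$ so small that all the resulting powers of $1/\delta$ are at most $n^{1/100}$.

*Pushed sites.* Let $\mathcal P=\{j<m:t_j\ge u_*+\delta\}$ and $h_j=v_j/\bar g_j^2+v_j'/(1-\bar g_j)^2$. By (11),
$$h_j-2\zeta=\frac{4(d-\zeta w_j)}{w_j(1-w_j^2)},\qquad h_j+2\zeta=\frac{4(d-\zeta w_j^3)}{w_j(1-w_j^2)}.\tag{17}$$
On $\mathcal P$, (12) shows that $\bar g_j$, $1-\bar g_j$, $\mu_j$ and $h_j-2|\zeta|$ are all at least $c\delta$. It also gives $\bar g_{j\pm1}=1-\bar g_j+\tilde O(1/n)$.

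For $j\in\mathcal P$, the conditional mode of $g_j$ given the other coordinates solves
$$(a_j-1)/g-a_{j+1}/(1-g)=z(1-g_{j-1}-g_{j+1}).\tag{18}$$
By (11), the vector $\bar g$ satisfies (18) up to $\tilde O(1)$. Apply (7) with $\kappa=a_{j+1}\ge bn\delta$. With probability $1-O(n^{-4})$, every $g_j$ with $j\in\mathcal P$ is then within $\tilde O(n^{-1/2})$ of its conditional mode.

Call $j\in\mathcal P$ *rough* if $|\xi_j|>n^{-1/12}$. By (14), there are $\tilde O(n^{5/6})$ rough sites. If $j-1,j,j+1$ lie in $\mathcal P$ and are not rough, expanding (18) gives
$$\{h_j+\tilde O(n^{-1/12})\}\xi_j=\zeta(\xi_{j-1}+\xi_{j+1})+\tilde O(n^{-1/2}).$$
Thus $|\xi_j|\le(1-c\delta)\max(|\xi_{j-1}|,|\xi_{j+1}|)+\tilde O(n^{-1/2})$. Iterating, we find a deterministic $\theta=\tilde O(n^{-1/2})$ such that
$$|\xi_j|\le\theta\quad\text{if }j\text{ is farther than }\ell\text{ from the rough sites and from }\mathcal P^c.\tag{19}$$

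*Free sites.* Suppose that $u_*>3\delta$, so that $z\ge cn$. Consider the sites with $t_j\le u_*-\delta$. Given the other entries, $y_j$ is a $\mathrm{Gamma}(a_j)/z$ variable truncated from above. So with probability $1-O(n^{-4})$, all these sites satisfy $y_j\le\bar y_j+n^{-1/3}$.

We use the exact recursion
$$\xi_j=\frac{y_j-(1-\bar g_{j-1})\bar g_j+\bar g_j\xi_{j-1}}{1-g_{j-1}}.\tag{20}$$
At these sites $1-\bar g_j-\bar g_{j+1}\ge c\sqrt\delta$. As long as the $\xi_j$ stay below $n^{-1/4}$, the denominators in (20) are therefore at least $c\sqrt\delta$. For the same reason, the product of two consecutive coefficients $\bar g_j/(1-g_{j-1})$ is at most $1-c\sqrt\delta$. Induction from $\xi_0=0$ gives $\xi_j\le\tilde O(n^{-1/3})\le n^{-1/4}$ throughout.

By (14), at most $Cn^{5/6}$ sites have $|y_j-\bar y_j|>n^{-1/12}$. The range $u_*-2\delta\le t_j\le u_*-\delta$ therefore contains $\ell+1$ consecutive sites with no such deviation. Applying (20) along them, we obtain
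$$|\xi_{j_0}|=\tilde O(n^{-1/12})\quad\text{for some odd }j_0\text{ with }u_*-2\delta\le t_{j_0}\le u_*-\delta.\tag{21}$$
If $u_*\le3\delta$, set $j_0=1$.

**Step 4.** Divide $\mathcal P$, up to a remainder of $O(\ell)$ sites, into blocks $I=\{e+1,\dots,e+\ell\}$ separated by single sites. We require $e$ and $e+\ell+1$ to lie in $\mathcal P$. For each block, define $\rho\in(-1,1)$ and $\sigma>0$ by
$$(1+\rho^2)/\sigma^2=bnh_e,\qquad \rho/\sigma^2=z.$$
By (17), $(1-\rho)/(1+\rho)=r(w_e)$. Let $X_j$ be the stationary Gaussian autoregression with coefficient $\rho$ and innovation variance $\sigma^2$. Let $\psi_I$ be the density of
$$\big(\bar y_j+\bar g_j(X_j-X_{j-1})\big)_{j\in I}.$$

The sequence $(X_j-X_{j-1})/\sigma$ has spectral density $|1-e^{it}|^2/|1-\rho e^{it}|^2$. This lies between $|1-e^{it}|^2/4$ and $\{1+r(w_e)\}^2\le C$. Hence the covariance matrix $\Gamma_l$ of $l$ consecutive terms satisfies
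$$c\,l^{-2}I\le\Gamma_l\le CI,\qquad \det\Gamma_l=1+l\,r(w_e).\tag{22}$$
To check the determinant, take $\sigma=1$. The vector formed by $X_0$ and the next $l$ increments has covariance determinant $1/(1-\rho^2)$. Given the increments, $X_0$ has variance $1/\{1-\rho^2+l(1-\rho)^2\}$. The quotient of these two numbers is $1+l\,r(w_e)$.

A *pattern* $\omega$ consists of a value of $j_0$ and a set of selected blocks. A site $j\ge j_0$ outside the selected blocks is *exceptional*. We allow only patterns with at most $Cn\delta$ exceptional sites. There are at most $m2^{m/\ell}=e^{O(\Delta)}$ patterns.

Let $G_\omega$ denote the law, and also the density, under which the following are independent:

- each entry with $j<j_0$, distributed as $\mathrm{Gamma}(a_j)/z$;
- each selected block $I$, with density $\psi_I$;
- each exceptional entry, with the standard exponential law.

We claim that, uniformly in $E$,
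$$P^*(E)\le o(1)+e^{C\Delta}\max_\omega G_\omega(E).\tag{23}$$

*Proof of (23).* Let $g$ lie in the events of Steps 2 and 3. Take $j_0$ as in Step 3, and select the blocks on which $|\xi_j|\le\theta$ for $e\le j\le e+\ell+1$. By (19), the remaining blocks contain $\tilde O(n^{11/12})$ sites, so the resulting pattern $\omega$ is allowed.

The density of $P_z$ at $y$ is $\pi_z(g)/\prod(1-g_{j-1})$. We condition on the exceptional coordinates of $g$ and use the Markov property. This splits the density into three kinds of factors, each with its share of the Jacobian.

*Exceptional sites.* By (15), their factor is at most $n^{20}$ per site, hence $e^{O(\Delta)}$ in total. The exponential density is at least $e^{-1}$ on $(0,1)$.

*Sites before $j_0$.* Their factor is the conditional density of $(y_j)_{j<j_0}$ given $g_{j_0}$. Relative to the product of gamma laws, it is proportional to
$$\mathbf 1(g_1,\dots,g_{j_0-1}\in(0,1))\;t^{a_{j_0}}e^{-zt},\qquad t=(1-g_{j_0-1})g_{j_0}.$$
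Under the product law, (20) gives $|\xi_j|\le n^{-1/4}$ for all $j<j_0$ with probability at least $1/2$. On that event, (21) puts $t$ within $\tilde O(n^{-1/12})$ of the maximizer $a_{j_0}/z\ge c$ of $t^{a_{j_0}}e^{-zt}$. So the relative density is at most $\exp\{\tilde O(n^{5/6})\}$.

*Selected blocks.* Let $\varphi(\cdot\mid\xi_e)$ be the density of $(X_j)_{j\in I}$ given $X_e=\xi_e$. Expand (5) to second order on the box $|\xi_j|\le2\theta$, $j\in I$. The errors are:

- $\tilde O(\ell\theta)$ from the linear terms, by (18);
- $\tilde O(\ell n\theta^3)$ from the cubic remainder;
- $\tilde O(\ell^2\theta^2)$ from replacing $h_j$ by $h_e$;
- $\tilde O(n\theta^2)$ from the two ends.

On this box, the conditional log-density is therefore a constant plus $\ln\varphi(\xi_I\mid\xi_e)+\tilde O(1)$. We may enlarge $\theta$ so that it exceeds $\ln n$ times the standard deviation of $X_j$, which is $\tilde O(n^{-1/2})$. The box then has $\varphi$-probability at least $1/2$. Integrating over the box bounds the constant above by $\tilde O(1)$.

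Next,
$$(y_j-\bar y_j)/\bar g_j=\xi_j-\xi_{j-1}+\tilde O(1/n),\qquad \prod_{j\in I}(1-g_{j-1})=\{1+o(1)\}\prod_{j\in I}\bar g_j.$$
Write $\psi_I(y_I)$ as an integral over $X_e$, and keep only the range $|X_e-\xi_e|\le1/n$. This range has probability at least $e^{-\tilde O(1)}$. The path with the prescribed increments then stays within $\tilde O(\ell/n)$ of $\xi$, which changes $\ln\varphi$ by $\tilde O(\ell^2\theta)=o(1)$. So the factor of the block is at most $e^{\tilde O(1)}\psi_I(y_I)$.

There are $O(n/\ell)$ blocks. Multiplying the three bounds, the density of $P_z$ at $y$ is at most $e^{O(\Delta)}G_\omega(y)$. Summing over patterns and using (10), we get
$$P^*(E)\le o(1)+e^{C_1\Delta}\max_\omega\sup_{|s-1|\le(\ln n)/n}G_\omega^s(E),$$
where $G_\omega^s$ is the image of $G_\omega$ under multiplication by $s$.

It remains to remove $s$. The quantity $\ln\int(G_\omega^s)^2/G_\omega$ is a sum over the independent components. A gamma variable of shape $a$ contributes $O\{a(s-1)^2\}$. A Gaussian block with mean $\bar y_I$ and covariance $\Sigma_I$ contributes $O\{(s-1)^2(\ell+\bar y_I^\top\Sigma_I^{-1}\bar y_I)\}$, which is $\tilde O(\ell^3/n)$ by (22). The total is $\tilde O(\ell^2)\le\Delta$.

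Hence $G_\omega^s(E)\le\Lambda G_\omega(E)+e^\Delta/\Lambda$ for every $\Lambda>0$. Taking $\Lambda=e^{(C_1+2)\Delta}$ proves (23). $\square$

**Step 5.** We use an inequality of Chen et al. [5, Theorem 1]. Let $(W^{(1)},\dots,W^{(l)})$ be a centered Gaussian vector whose covariance is at most $\nu$ times its block diagonal part. Then, for nonnegative functions $F_i$,
$$\mathrm E\prod_iF_i(W^{(i)})^{1/\nu}\le\prod_i\{\mathrm EF_i(W^{(i)})\}^{1/\nu}.$$

Under $G_\omega$, each $y_j$ is a function of one coordinate $W_j$ of a Gaussian vector. In a selected block, take $W_j=(X_j-X_{j-1})/\sigma$. Elsewhere, take independent standard normal variables. By (22), the inequality applies to disjoint windows of at most $k+1$ sites, with exponent $C(k+1)^2$. We combine this with Hölder's inequality over the residue classes of $j$ modulo $k+1$. For nonnegative $F_j=F_j(y_{j-k},\dots,y_j)$, this gives
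$$\mathrm E_{G_\omega}\prod_jF_j^{1/\nu}\le\prod_j(\mathrm E_{G_\omega}F_j)^{1/\nu},\qquad \nu=C(k+1)^3.\tag{24}$$

Let $q_{\omega,j}$ be the conditional density under $G_\omega$ of $y_j$ given the preceding $k$ entries, and put $q_\omega=\prod q_{\omega,j}$. Within a block, (22) shows that the variance of $W_j$ given $k$ predecessors is $1+r/(1+kr)$, where $r=r(w_e)$. Therefore
$$\ln\frac{G_\omega}{q_\omega}=\sum_{I\text{ selected}}\Big[\frac\ell2\ln\Big\{1+\frac{r(w_e)}{1+k\,r(w_e)}\Big\}+O(\ln n)+\frac12\sum_{j\in I}(\epsilon_j^2-\tilde\epsilon_j^2)\Big].$$
Here $\epsilon_j$ is the standardized error in predicting $y_j$ from the last $k$ entries, and $\tilde\epsilon_j$ is the standardized error in predicting it from all earlier entries.

The deterministic part is a Riemann sum, equal to $nJ_k(x)+o\{n/(k+1)\}$. Indeed, the sites have spacing $1/(2n)$ in the variable $u$, and the selected blocks cover all but $O(n\delta)$ pushed sites. Moreover, the functions $(k+1)\ln\{1+r/(1+kr)\}$ are uniformly bounded for $r\le C$ and equicontinuous on compact subsets of $r>0$.

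The $\tilde\epsilon_j$ are iid standard normal. Each $\epsilon_j$ is standard normal and depends on one window. Apply (24) with $F_j=e^{\pm t(\epsilon_j^2-1)}$ and $t=c/(k+1)$. Markov's inequality then gives
$$G_\omega\big\{|\ln(G_\omega/q_\omega)-nJ_k|>\varepsilon nJ_k/4\big\}\le4e^{-cn/(k+1)^5}.\tag{25}$$
Note that $\Delta=o\{n/(k+1)^5\}$.

*Proof of (a).* Let $q$ have memory $k$. Each ratio $F_j=q_j/q_{\omega,j}$ has $G_\omega$-mean at most 1. By (24),
$$G_\omega\{q/q_\omega>e^{\varepsilon nJ_k/4}\}\le e^{-cn/(k+1)^4}.$$
Define
$$E=\bigcup_\omega\{q\le e^{-(1-\varepsilon/2)nJ_k}G_\omega\}.$$
The last bound and (25) give $G_\omega(E^c)\le5e^{-cn/(k+1)^5}$ for every $\omega$. So $P^*(E^c)\to0$ by (23). On the other hand,
$$Q(E)\le\exp\{O(\Delta)-(1-\varepsilon/2)nJ_k\}.$$

If $M\le e^{(1-\varepsilon)nJ_k}$, then with probability tending to 1 no replicate falls in $E$. The contribution of $E^c$ to $\bar L/\alpha$ has mean at most $P^*(E^c)$. Hence $\bar L/\alpha\to0$ in probability.

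If $L$ is unbiased, the Cauchy–Schwarz inequality gives $\mathrm E_Q(L^2)\ge\alpha^2P^*(E)^2/Q(E)$. This proves the second assertion. $\square$

*Proof of (b).* At free sites, let $q_j^0$ be the density of $\mathrm{Gamma}(a_j)/z$. In a block $I$, let it be the conditional density under $\psi_I$ of $y_j$ given those of its $k$ predecessors that lie in $I$. At all other sites, let it be the standard exponential density. Put
$$q_j=(1-1/n)\,q_j^0+n^{-1}e^{-y_j}\mathbf 1(y_j>0).$$
This sampler has memory $k$. Its density is positive on $(0,\infty)^m$, so $L$ is unbiased.

Every pattern has $O(n\delta)$ exceptional sites, so $q\ge e^{-O(\Delta)}q_\omega$ for all $\omega$. By (23) and (25), uniformly in $E$,
$$P^*(E)\le o(1)+\Lambda\,Q(E),\qquad \Lambda=e^{(1+\varepsilon/2)nJ_k}.$$

Take $E=\{L>2\Lambda\alpha\}$. Then $\Lambda Q(E)\le P^*(E)/2$, so $P^*(E)\to0$. The variable $L\mathbf 1_E/\alpha$ therefore has mean $o(1)$. The variable $L\mathbf 1_{E^c}/\alpha$ has mean $1-o(1)$ and second moment at most $2\Lambda$. By the Markov and Chebyshev inequalities, $\bar L/\alpha\to1$ in probability whenever $M/\Lambda\to\infty$. $\square$

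## 6. Proof of Theorem 2

Constants now depend only on $\eta$. The proof of (8) applies uniformly, and $|z|\le Cn$ on the search interval.

**Step 1: truncation and the choice of $z$.** For $0\le t\le|z|$, the Poisson tail bound gives $1-e^{-t}e_K(t)\le e^{(e-1)t-K}\le e^{-2n}$. Hence $1\le R\le1+e^{-n}$.

Let $\hat P$ be the law of the vector $y$ produced by the algorithm. Expanding the polynomials $e_K$ and integrating term by term shows that
$$dP_z/d\hat P=R\,\hat Z(z)/Z(z).$$
In particular, $1\le Z/\hat Z\le1+e^{-n}$.

By (6), $f_z(\tau)$ is inversely proportional to $Z(z)e^{z\tau}$. By (8), the search interval contains $z_n$. The chosen $z$ therefore satisfies
$$f_z(\tau)\ge f_{z_n}(\tau)/3\ge c.\tag{26}$$

**Step 2: mean and variance.** We apply conditional Monte Carlo along a group orbit, in the manner of Trotter and Tukey [19]. The maps
$$\phi_s(\lambda)=\frac{e^s\lambda}{1+(e^s-1)\lambda}$$
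preserve $(0,1)$. We have
$$D'(s)=\sum_i\phi_s(\lambda_i),\qquad D''(s)=\sum_i\phi_s(\lambda_i)\{1-\phi_s(\lambda_i)\},\qquad |D'''|\le D''\le p/4.$$
Moreover,
$$\phi_s(\lambda)-\phi_s(\lambda')=\frac{e^s(\lambda-\lambda')}{\{1+(e^s-1)\lambda\}\{1+(e^s-1)\lambda'\}}.$$
Changing variables in the eigenvalue density gives, for bounded measurable $F$,
$$\mathrm E_{P_z}\{F(D'(s))e^{\Psi(s)}\}=\mathrm E_{P_z}F(T),\qquad \Psi(s)=Ns-N'D(s)-z\{D'(s)-T\}.\tag{27}$$

For $0<t<p$, let $s_t$ solve $D'(s)=t$, and put
$$\hat f(t)=\frac n2\,\mathbf 1(|s_t|\le1/n)\,\frac{e^{\Psi(s_t)}}{D''(s_t)}.$$
Average (27) over $|s|\le1/n$ and substitute $t=D'(s)$. This gives $\mathrm E_{P_z}\hat f(t)=f_z(t)$ for almost every $t$.

Put $V=D''(0)=\sum\lambda_i(1-\lambda_i)$. We have $|\Psi''|\le Cn^2$ and $D''(s)\ge e^{-|s|}V$. So, for all $t$,
$$\hat f(t)\le C\,(p/V)\exp\{|\Psi'(0)|/n\}.\tag{28}$$
We show that both random factors in (28) have bounded fourth moments.

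Differentiating (27) with $F=1$ shows that $\Psi'(0)=N-N'T-zV$ has mean zero. As a function of the eigenvalues, it is $Cn\sqrt p$-Lipschitz. We use the following concentration bound [2]. If the negative logarithm of a density on a convex set has Hessian at least $\kappa I$, then every centered 1-Lipschitz function $F$ satisfies $\mathrm Ee^{tF}\le e^{t^2/(2\kappa)}$. With $\kappa=a_1-1\ge cn$, this gives
$$\mathrm E_{P_z}\exp\{4|\Psi'(0)|/n\}\le C.$$

Next suppose that $V\le tp$ with $t<1/4$. Then at least $p/4$ eigenvalues lie within $4t$ of the same endpoint of $(0,1)$. So the Vandermonde factor is at most $(4t)^{cn^2}$. The normalizing constant of the eigenvalue density is at least $e^{-Cn^2}$, as one sees by confining the eigenvalues to equally spaced intervals of length $1/(4p)$ in $[1/2,1]$. Thus
$$P_z(V\le tp)\le e^{Cn^2}(4t)^{cn^2},$$
and $\mathrm E_{P_z}(p/V)^4\le C$ for large $n$.

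By the Cauchy–Schwarz inequality, the right side of (28) has bounded second moment. The function $\hat f$ is almost surely continuous at any given $t$. Dominated convergence therefore makes $\mathrm E_{P_z}\hat f(t)$ continuous in $t$. The density $f_z$ is continuous too, so $\mathrm E_{P_z}\hat f(\tau)=f_z(\tau)$.

By (6), the output of the algorithm satisfies
$$\frac{\tilde L}{\alpha}=\frac{dP_z}{d\hat P}\cdot\frac{\hat f(\tau)}{f_z(\tau)}.$$
It follows that $\mathrm E(\tilde L)=\alpha$. Since $dP_z/d\hat P\le2$, the bounds (26) and (28) give $\mathrm E(\tilde L^2)\le C\alpha^2$.

**Step 3: cost.** One evaluation of $\hat Z$ takes $O(mK^2)=O(n^3)$ operations. The function $\ln Z(z)+z\tau$ is convex and $p$-Lipschitz, and $\hat Z$ evaluates it to within $e^{-n}$. Ternary search therefore finds a suitable $z$ in $O(\ln n)$ evaluations. Alias tables for all the discrete laws take another $O(mK^2)$ operations, after which each draw takes $O(1)$.

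The matrix $\mathbf B\mathbf B^\top$ is tridiagonal. The three-term recurrence for its determinant, and the derivatives of that recurrence, give $D$, $D'$ and $D''$ in $O(p)$ operations. Two evaluations of $D'$ decide whether the root lies in $[-1/n,1/n]$. If it does, start Newton's method at 0. Because $|D'''|\le D''$, each error is at most the square of the previous one. $\square$
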